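\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Ill}{\mathcal{I}}
\newcommand{\Price}{\mathsf{P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norms}[1]{\Vert#1\Vert}
\newcommand{\iprods}[1]{\langle #1\rangle}

\begin{document}

\title{The Price of Not Knowing the Contraction Factor:\\ Parameter-Free Stopping Rules and the Illumination Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the contraction factor $\rho$ is known, Banach's error bound tells the Picard iteration when it is within $\epsilon$ of the fixed point.
We ask how many additional exact evaluations an algorithm needs on $\rho$-contractions if it must stop within $\epsilon$ of the fixed point of every contraction, knowing the norm but no bound on the factor.
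In a finite-dimensional normed space, the answer is governed by the illumination number $I$ of the unit ball.
For every $\rho\in(0,1)$, every deterministic algorithm needs at least $I-1$ additional evaluations in the worst case.
We give a parameter-free algorithm whose overhead is bounded independently of $\epsilon$, and is at most $I+4$ when $\rho$ is below a threshold depending on the norm.
For randomized algorithms with a fixed error probability, the fractional illumination number plays the same role up to constant factors.
In the maximum norm on $\R^n$, the price is therefore $\Theta(2^n)$ for each fixed $\rho$, with or without randomization.
In the Euclidean norm it is at least $n$ for deterministic algorithms and, for fixed $\rho$, is $\Theta(\log n)$ for randomized ones.
In infinite-dimensional Hilbert spaces it is infinite.
\end{abstract}

\section{Introduction}\label{sec:intro}
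Several recent fixed-point methods converge linearly on contractions without being told the contraction factor \cite{Diakonikolas2025,Shehu2026,TranDinh2026}.
These results suggest that knowing the factor is of little value.
However, Banach's theorem \cite{Banach1922} provides more than a rate.
It also provides a computable bound on the distance to the fixed point, and this bound uses the factor.
This paper studies the cost of recovering such a guarantee without it.

\medskip\noindent\textbf{(a) \textit{Motivation and research question}.}
Tran-Dinh, Anh and Tien \cite{TranDinh2026} develop Halpern-type methods that exploit hidden contractivity, and they prove linear convergence of both the residual and the distance to the fixed point.
Their methods are terminated by a residual test.
A residual of size $r$ only guarantees a distance of $r/(1-\rho)$, so a user who does not know $\rho$ cannot tell how accurate the output is.
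In their Example~2.3, which concerns a nonexpansive mapping, residuals below $10^{-4}$ come with errors above $10^{-1}$.
Observed Lipschitz ratios do not resolve the difficulty, since they bound $\rho$ from below.
We therefore ask:
\begin{center}
\textit{\textbf{How many additional evaluations does it cost to stop with a guaranteed error\\ when the contraction factor is unknown?}}
\end{center}
One might expect a small cost when the mapping happens to be strongly contractive.
We show that it can be exponential in the dimension even when $\rho=10^{-6}$.

\medskip\noindent\textbf{(b) \textit{Problem statement}.}
Let $X$ be a real Banach space.
A mapping $T:X\to X$ is a $\rho$-contraction if it is $\rho$-Lipschitz, where $\rho\in(0,1)$.
It is a contraction if this holds for some such $\rho$, and we denote its fixed point by $x^\star$.
Given $x^0\in X$ and $\epsilon>0$, we consider the problem
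\begin{equation}\label{eq:FP}
\textrm{find $x\in X$ such that } \norms{x-x^\star}\le\epsilon. \tag{FP$_\epsilon$}
\end{equation}
An algorithm knows the norm, $x^0$ and $\epsilon$.
It may evaluate $T$ exactly at adaptively chosen points, and all other computation is free.

A deterministic algorithm is \emph{valid} if it stops with a solution of \eqref{eq:FP} for every contraction and every input.
For $\delta\in(0,\frac12)$, a randomized algorithm is \emph{$\delta$-valid} if, for every contraction and every input, it does so with probability at least $1-\delta$.
The decision rules of randomized algorithms are assumed to be measurable.

If $\rho$ is known, one can run the Picard iteration $x^k:=T(x^{k-1})$ and stop by Banach's rule after
\begin{equation}\label{eq:banach}
N_\rho:=\min\Big\{k\ge1:\tfrac{\rho}{1-\rho}\norms{x^k-x^{k-1}}\le\epsilon\Big\}
\end{equation}
evaluations.
Let $Q$ be the number of evaluations made by a given algorithm.
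We define the \emph{price of not knowing $\rho$} by
\[
\Price(X,\rho):=\inf_{\text{valid}}\ \sup\,(Q-N_\rho),
\qquad
\Price_\delta(X,\rho):=\inf_{\delta\text{-valid}}\ \sup\,(\Exp Q-N_\rho).
\]
The suprema run over all $\rho$-contractions $T$, all $x^0$ and all $\epsilon$.
Clearly, $\Price_\delta\le\Price$.

\medskip\noindent\textbf{(c) \textit{Contributions}.}
In (i)--(iii), $X$ is $\R^n$ with an arbitrary norm and $n\ge2$.
The illumination number $I(X)$ and its fractional version $I^*(X)$ are recalled in Section~\ref{sec:prelim}.
\begin{itemize}
\item[(i)] We give a parameter-free algorithm for \eqref{eq:FP}.
For every $\rho$, its overhead over Banach's rule is bounded independently of $x^0$ and $\epsilon$ (Theorem~\ref{th:alg}).

\item[(ii)] We prove that $\Price(X,\rho)\ge I(X)-1$ for every $\rho\in(0,1)$.
For $\rho$ below a threshold depending only on the norm, we obtain (Theorem~\ref{th:det})
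\[
I(X)-1\le\Price(X,\rho)\le I(X)+4.
\]

\item[(iii)] We prove that $\Price_\delta(X,\rho)\ge\frac12(1-2\delta)^2I^*(X)-1$ for every $\rho$, and that $\Price_\delta(X,\rho)\le I^*(X)\log(2/\delta)+6$ for sufficiently small $\rho$ (Theorem~\ref{th:rand}).

\item[(iv)] For fixed $\rho$ and $\delta$, the randomized price in Euclidean $n$-space is $\Theta(\log n)$.
Both prices are infinite in infinite-dimensional Hilbert spaces (Theorem~\ref{th:hilbert}).
\end{itemize}
For fixed $\rho$ and $\delta$, the following orders hold as $n\to\infty$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$X$ & $I(X)$ & $I^*(X)$ & $\Price(X,\rho)$ & $\Price_\delta(X,\rho)$\\
\midrule
$\ell_\infty^n$ & $2^n$ & $2^n$ & $\Theta(2^n)$ & $\Theta(2^n)$\\
$\ell_1^n$ & $2n$ & $2n$ & $\Omega(n)$, $O(n\log n)$ & $\Omega(n)$, $O(n\log n)$\\
$\ell_2^n$ & $n+1$ & $2$ & $\Omega(n)$, $O(n\log n)$ & $\Theta(\log n)$\\
\bottomrule
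\end{tabular}
\end{center}

\noindent\textbf{\textit{Discussion.}}
First, the lower bounds hold on instances where Banach's rule stops after one evaluation.
They persist if the algorithm is also told that $\norms{x^0-x^\star}\le6\epsilon$.
The whole cost thus lies in confirming that the answer is right.

Second, in the maximum norm a small residual can be found with polynomially many queries, whatever the factor \cite{CLY2024}.
A guaranteed error costs exponentially many, even on strongly contractive mappings.

Third, the lower bounds use the requirement of correctness on \emph{all} contractions, including those with factors extremely close to one.
Corollary~\ref{co:crude} quantifies this in the maximum norm.
If a crude bound $\bar\rho<1$ is available, then for fixed $\rho$ the deterministic price has order $\min\{2^n,\log\frac1{1-\bar\rho}\}$ as $\bar\rho\to1$.

Finally, the Hadwiger--Boltyanski conjecture asserts that $I(X)\le2^n$, see \cite{BezdekKhan2018}.
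By (ii), it predicts that for small $\rho$ no norm is more expensive than the maximum norm, up to five evaluations.
None of our results depends on this conjecture.

\medskip\noindent\textbf{(d) \textit{Related work}.}
The closest work is that of Lemmens, Lins and Nussbaum \cite{LLN2018}, to whom the link between fixed points and illumination is due.
They prove that a nonexpansive mapping on a finite-dimensional normed space has a nonempty bounded fixed-point set if and only if finitely many of its displacement vectors illuminate the unit ball.
This yields a detection procedure, whose minimum number of iterations for cone mappings is computed in \cite{LemmensWhite2019}.
Our Lemma~\ref{le:certificate} is a quantitative form of their sufficient condition.
What we add are lower bounds for arbitrary algorithms, which hold although a unique fixed point is promised, and upper bounds on the number of evaluations.

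Optimal residual bounds for known $\rho$ are studied in \cite{BCL2026,ParkRyu2022}, and adaptive rates in \cite{Diakonikolas2025,Shehu2026,SuhParkRyu2023,TranDinh2026}.
For the distance criterion with known $\rho$, and for its intractability on nonexpansive mappings, see \cite{CLY2024,Sikorski2001}.
Those impossibility results do not bound the running time of an algorithm on well-conditioned inputs, which is our subject.
Sound stopping rules exist for order-preserving Bellman operators \cite{HaddadMonmege2018,HartmannsKaminski2020}.
Our results show that no comparably cheap rule exists for general maximum-norm contractions.
A price of adaptivity for stochastic optimization is studied in \cite{CarmonHinder2024}.

Fractional illumination was introduced by Nasz\'odi \cite{Naszodi2009}, and the duality we use is of the kind developed in \cite{AAS2015}.
The factor $\log n$ in (iv) has a counterpart in eigenvalue computation \cite{KW1992,SER2018}.
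Our proofs use the resisting-oracle method \cite{NY1983} and randomly rotated chains \cite{WS2016}.

\medskip\noindent\textbf{(e) \textit{Paper organization}.}
Section~\ref{sec:prelim} collects the geometric background.
Section~\ref{sec:alg} presents the algorithm.
Section~\ref{sec:lower} proves the lower bounds for general norms, and Section~\ref{sec:hilbert} treats Hilbert spaces.
Section~\ref{sec:apps} specializes the results to the classical norms.

\section{Background and Preliminary Results}\label{sec:prelim}

\subsection{Notation and basic concepts}
Unless stated otherwise, $X=(\R^n,\norms{\cdot})$ with $n\ge2$.
We write $S$ for the unit sphere, $B(x,r)$ for a closed ball, and $t_+:=\max\{t,0\}$.
Logarithms are natural.

A vector $p$ \emph{illuminates} $u\in S$ if $\norms{u-tp}<1$ for some $t>0$.
By convexity, the inequality then holds for all smaller $t>0$.
The set $\Ill(p)$ of points illuminated by $p$ is open in $S$.

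The \emph{illumination number} $I(X)$ is the least number of sets $\Ill(p)$ that cover $S$.
The \emph{fractional illumination number} $I^*(X)$ is the infimum of $\sum_jw_j$ over finite families of vectors $p_j$ and weights $w_j\ge0$ such that
\begin{equation}\label{eq:frac}
\textstyle\sum_{j:\,u\in\Ill(p_j)}w_j\ge1\qquad\text{for all }u\in S.
\end{equation}
No vector illuminates both $u$ and $-u$, so $2\le I^*(X)\le I(X)<\infty$.

We use two classical theorems.
\begin{itemize}
\item \emph{Ewald--Larman--Rogers} \cite{ELR1970}.
The directions of the line segments contained in the boundary of a convex body in $\R^n$ form a set of spherical measure zero.
\item \emph{Kirszbraun--Valentine} \cite{Kirszbraun1934,Valentine1945}.
A Lipschitz mapping from a subset of a Hilbert space into that space extends to the whole space with the same Lipschitz constant.
\end{itemize}

\subsection{Probe sets and duality}
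Let $\gamma\in(0,1)$.
A \emph{$\gamma$-probe set} is a finite set $P\subset B(0,1)$ such that every $u\in S$ satisfies $\norms{u-p}\le1-\gamma$ for some $p\in P$.
A \emph{$(\gamma,w)$-probe distribution} is a finitely supported probability measure $\pi$ on $B(0,1)$ such that
\[
\pi\{p:\norms{u-p}\le1-\gamma\}\ge1/w\qquad\text{for all }u\in S.
\]

\begin{lemma}\label{le:geometry}
The following statements hold.
\begin{itemize}
\item[\rm(i)] For some $\gamma$, there is a $\gamma$-probe set with $I(X)$ elements.
\item[\rm(ii)] For every $w>I^*(X)$, there is a $(\gamma,w)$-probe distribution for some $\gamma$.
\item[\rm(iii)] There is a Borel probability measure $\nu$ on $S$ with $\nu(\Ill(p))\le1/I^*(X)$ for all $p$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) and (ii).
Take a family satisfying \eqref{eq:frac}.
For (i), it consists of $I(X)$ vectors with unit weights.
For (ii), its total weight is at most $w$.
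Define the open sets
\[
U_{t,\gamma}:=\Big\{u\in S:\textstyle\sum_{j:\,\norms{u-tp_j}<1-\gamma}w_j\ge1\Big\}.
\]
The sets $U_{t,0}$ increase to $S$ as $t\downarrow0$.
By compactness, $U_{t,0}=S$ for some $t$ with $\max_j\norms{tp_j}\le1$.
For this $t$, the sets $U_{t,\gamma}$ increase to $S$ as $\gamma\downarrow0$, so one of them equals $S$.
The vectors $tp_j$, with normalized weights in case (ii), have the required property.

(iii).
Fix $p_1,\dots,p_q$.
Consider the zero-sum game in which the maximizer picks $j$, the minimizer picks $u\in S$, and the payoff is the indicator of $u\in\Ill(p_j)$.
It is a finite game, since only finitely many payoff vectors occur.
If its value $v$ exceeded $1/I^*(X)$, an optimal mixed strategy of the maximizer, divided by $v$, would satisfy \eqref{eq:frac} with total weight below $I^*(X)$.
By the minimax theorem, some probability measure therefore satisfies $\nu(\Ill(p_j))\le1/I^*(X)$ for all $j$.

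Since $\Ill(p)$ is open, the set $\{\nu:\nu(\Ill(p))\le1/I^*(X)\}$ is closed in the weakly compact set of probability measures on $S$.
These sets have the finite intersection property, so they have a common element.
\end{proof}

\section{Main Result 1: A Parameter-Free Method with a Guaranteed Error}\label{sec:alg}

\subsection{The derivation of the algorithm}
A residual that points in a prescribed direction $p$ excludes distant fixed points in the directions covered by $p$.
This uses no information on $\rho$.

\begin{lemma}\label{le:certificate}
Let $T$ be a contraction, $c\ne x^\star$, and $u:=(x^\star-c)/\norms{x^\star-c}$.
Suppose that $p,y\in X$ and $s>0$ satisfy
\[
\norms{u-p}\le1-\gamma\qquad\text{and}\qquad\norms{y-T(y)-sp}\le\gamma s/2.
\]
Then $\norms{c-x^\star}\le4\norms{y-c}/\gamma$.
\end{lemma}

\begin{proof}
Let $g:=y-T(y)$ and $d:=\norms{x^\star-c}$.
The function $t\mapsto\norms{y+tg-x^\star}$ is convex, and its value at $-1$ does not exceed its value at $0$.
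Hence it is nondecreasing on $[0,\infty)$.
For $t:=d/s$, we have $y+tg-x^\star=(y-c)+d(p-u)+t(g-sp)$.
Therefore,
\[
d-\norms{y-c}\le\norms{y-x^\star}\le\norms{y+tg-x^\star}\le\norms{y-c}+d(1-\gamma)+d\gamma/2.
\]
Rearranging gives the claim.
\end{proof}

A point with residual close to $sp$ is an approximate fixed point of $T+sp$.
This suggests the following procedure.

\medskip\noindent\textbf{Probe$(c,s,p,M)$.}
Set $y^1:=c+sp$.
For $l=1,\dots,M$, compute $y^{l+1}:=T(y^l)+sp$, and report \emph{success} as soon as $\norms{y^{l+1}-y^l}\le\gamma s/2$.
If this never happens, report \emph{failure}.

\subsection{The full parameter-free algorithm}
The number of steps that a probe needs depends on $\rho$.
Algorithm~\ref{alg:main} finds a sufficient budget by doubling.

\begin{algorithm}[ht]
\caption{(Picard Iteration with an Illumination Stopping Rule)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, $\epsilon$, a margin $\gamma$, and an integer $M_0\in[1,4/\gamma]$.
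\Statex \textbf{Option 1:} a $\gamma$-probe set $P$.
\Statex \textbf{Option 2:} a $(\gamma,w)$-probe distribution $\pi$ and an error probability $\delta$.
\State Set $k:=1$ and $x^1:=T(x^0)$. Throughout, write $s_k:=\norms{x^k-x^{k-1}}$.
\For{$i=0,1,2,\dots$}
\State Set $M_i:=2^iM_0$.
\State While $s_k>\gamma\epsilon/(8M_i)$, compute $x^{k+1}:=T(x^k)$ and increase $k$ by one.
\State If $s_k=0$, \textbf{return} $x^k$.
\State \textbf{Option 1:} Let $P_i:=P$ and $q_i:=|P|$.
\State \textbf{Option 2:} Let $P_i$ consist of $q_i:=\big\lceil w\log\frac{(i+1)(i+2)}{\delta}\big\rceil$ independent samples from $\pi$.
\State If Probe$(x^k,s_k,p,M_i)$ succeeds for every $p\in P_i$, \textbf{return} $x^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The probe vectors, $\gamma$ and $M_0$ are chosen from the geometry of the norm, and none of the inputs involves $\rho$.
We take $M_0=1$ except in Section~\ref{sec:hilbert}.

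\subsection{Correctness and complexity}

\begin{theorem}\label{th:alg}
Option~1 of Algorithm~\ref{alg:main} is valid, and Option~2 is $\delta$-valid.
Let $T$ be a $\rho$-contraction, and define
\begin{equation}\label{eq:L}
L:=\Big\lceil\frac{\log(4/\gamma)}{\log(1/\rho)}\Big\rceil,
\qquad
\ell:=\min\{i\ge0:M_i\ge L\}.
\end{equation}
Then every run of either option satisfies
\begin{equation}\label{eq:cost}
Q\le N_\rho+3L+1+(3L-2)q_\ell.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Termination.}
Consider a probe with $c=x^k$ and $s=s_k>0$.
We have $y^2-y^1=T(y^1)-T(x^{k-1})$ and $\norms{y^1-x^{k-1}}\le2s$.
Hence
\begin{equation}\label{eq:probe}
\norms{y^{l+1}-y^l}\le2\rho^ls.
\end{equation}
Since $\rho^L\le\gamma/4$, the probe succeeds within $L$ steps if its budget allows.
The algorithm thus stops in round $\ell$ at the latest.

\emph{Correctness.}
Suppose that a probe of round $i$ succeeds at step $l\le M_i$.
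Then $\norms{y^l-T(y^l)-sp}\le\gamma s/2$, and \eqref{eq:probe} gives
\[
\norms{y^l-c}\le s+2s(l-1)\le2M_is\le\gamma\epsilon/4.
\]
Suppose that round $i$ returns a point $c$ with $\norms{c-x^\star}>\epsilon$.
By Lemma~\ref{le:certificate}, no $p\in P_i$ can satisfy $\norms{u-p}\le1-\gamma$, where $u$ is the direction of $x^\star-c$.
This is impossible in Option~1.
In Option~2, the point $c$ of round $i$ does not depend on the samples.
The probability of this event is therefore at most $e^{-q_i/w}\le\delta/((i+1)(i+2))$, and these bounds sum to $\delta$.

\emph{Cost.}
The budgets $M_i$ with $i<\ell$ sum to at most $2(L-1)$, and each probe of round $\ell$ uses at most $L$ evaluations.
All probes together use at most $(3L-2)q_\ell$ evaluations.

Next, $(1-\rho)L\le1+\log(4/\gamma)\le4/\gamma$.
Since $M_\ell\le\max\{M_0,2L\}$, we get $(1-\rho)M_\ell\le8/\gamma$.
By \eqref{eq:banach} and $s_{k+1}\le\rho s_k$,
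\[
s_{N_\rho+3L+1}\le\rho^{3L}(1-\rho)\epsilon\le\frac{\gamma^3}{64}\cdot\frac{8\epsilon}{\gamma M_\ell}\le\frac{\gamma\epsilon}{8M_\ell}.
\]
Thus at most $N_\rho+3L+1$ Picard steps are made, which proves \eqref{eq:cost}.
\end{proof}

\section{Main Result 2: The Price in an Arbitrary Norm}\label{sec:lower}

\subsection{The construction of the hard instances}
We build two contractions that an algorithm cannot tell apart.
The first is almost constant, and the second has its fixed point far away, in a direction that the algorithm has not illuminated.

A constant mapping would not work as the first instance, since its exact fixed point is found and confirmed with two evaluations.
An exact oracle also lets the algorithm exploit ties on flat parts of the sphere.
We therefore move the apparent fixed point by a tiny amount at each query.

Fix $\rho$, $x^0$ and $\epsilon$, and put
\[
c_0:=x^0,\qquad e_0:=(1-\rho)\epsilon/2,\qquad D:=5\epsilon.
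\]
For a given $\theta\in(0,\frac1{10}]$ and $j=1,\dots,m$, we will choose points $c_j$, radii $e_j>0$, and $1$-Lipschitz functions $h_j:X\to[0,\infty)$.
They will always satisfy
\begin{equation}\label{eq:scales}
\norms{c_j-c_{j-1}}\le e_{j-1}/2\qquad\text{and}\qquad e_j\le e_{j-1}/2.
\end{equation}
We write $a_j:=e_j/\theta$.

Let $\Gamma_j:[0,\infty)\to X$ follow the polygon $c_0,c_1,\dots,c_j$ at unit speed and then stay at $c_j$.
Let $t_j:=\sum_{i\le j}\norms{c_i-c_{i-1}}$, and define
\begin{equation}\label{eq:C}
C_j(x):=\Gamma_j\Big(\min_{1\le i\le j}\{t_i+\theta h_i(x)\}\Big),\qquad C:=C_m,\qquad c:=c_m.
\end{equation}

\begin{lemma}\label{le:path}
In any normed space, the following statements hold.
\begin{itemize}
\item[\rm(i)] $C$ is $\theta$-Lipschitz with values in $B(x^0,e_0)$, and $\norms{c_i-c}\le e_i$ for all $i$.
\item[\rm(ii)] If $h_j(x)=0$, then $C(x)=C_j(x)$, and there is an index $i\le j$ such that
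\begin{equation}\label{eq:level}
h_i(x)\le a_i\qquad\text{and}\qquad\norms{C(x)-c}\le e_i.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:scales}, the length of the polygon after $c_i$ is $t_m-t_i\le e_i$.
This gives (i), since $\Gamma_m$ is $1$-Lipschitz.

If $h_j(x)=0$, the minimum defining $C(x)$ is at most $t_j$ and is attained at some $i\le j$.
Hence $C(x)=C_j(x)$ and $\theta h_i(x)\le t_j-t_i\le e_i$.
The minimum is at least $t_i$, so $\norms{C(x)-c}\le t_m-t_i\le e_i$.
\end{proof}

The next lemma plants a distant fixed point.
The construction is explicit, since Lipschitz extension without loss is not available in a general norm.

\begin{lemma}\label{le:plant}
Let $u\in S$, $z:=c+Du$ and $b:=a_m/2$.
There is a contraction $T_u$ with factor $\max\{\frac34,\frac D{D+b}\}$ and fixed point $z$ that has the following property.
If $x$ and $i$ satisfy \eqref{eq:level} and
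\begin{equation}\label{eq:outside}
\norms{x-c_i-Du}\ge D+a_i,
\end{equation}
then $T_u(x)=C(x)$.
\end{lemma}

\begin{proof}
Let $\Pi_r$ be the radial retraction onto $B(0,r)$.
The point $\Pi_r(v)$ is $2$-Lipschitz in $v$ and $1$-Lipschitz in $r\ge0$.
Put $r(x):=\frac14(\norms{x-z}-D-b)_+$ and
\[
T_u(x):=\begin{cases}
c+\frac D{D+b}\,(D+b-\norms{x-z})\,u & \text{if }\norms{x-z}\le D+b,\\[0.5ex]
c+\Pi_{r(x)}(C(x)-c) & \text{otherwise.}
\end{cases}
\]
On all of $X$, the first formula is $\frac D{D+b}$-Lipschitz and the second is $(2\theta+\frac14)$-Lipschitz.
Both equal $c$ when $\norms{x-z}=D+b$.
Splitting a segment where it meets this sphere gives the stated factor.
Clearly, $T_u(z)=z$.

Under \eqref{eq:level} and \eqref{eq:outside}, the inequalities $5e_i\le a_i/2$ and $b\le a_i/2$ give
\[
\norms{x-z}\ge D+a_i-e_i\ge D+b+4e_i.
\]
Thus $r(x)\ge e_i\ge\norms{C(x)-c}$, and $T_u(x)=C(x)$.
\end{proof}

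We will repeatedly use the following observation.
Let $T_0$ be a $\rho$-contraction with $\norms{T_0(x^0)-x^0}\le2e_0$.
Then its fixed point lies within $\epsilon$ of $x^0$, whereas $4\epsilon\le\norms{z-x^0}\le6\epsilon$.
Consequently,
\begin{equation}\label{eq:two}
\begin{array}{c}
N_\rho=1\text{ for }T_0\text{, and no point is within $\epsilon$ of both $z$ and the fixed point of }T_0.
\end{array}
\end{equation}
In the rest of this section, $\theta:=\min\{\rho,\frac1{10}\}$, so that \eqref{eq:two} applies to $T_0=C$.

\subsection{Deterministic algorithms}

\begin{theorem}\label{th:det}
Let $X$ be $\R^n$ with any norm, where $n\ge2$.
Let $\gamma$ be as in Lemma~\ref{le:geometry}(i) and $L$ as in \eqref{eq:L}.
For every $\rho\in(0,1)$,
\[
I(X)-1\le\Price(X,\rho)\le(3L-2)I(X)+3L+1.
\]
In particular, $I(X)-1\le\Price(X,\rho)\le I(X)+4$ whenever $\rho\le\gamma/4$.
A single algorithm attains the upper bounds for all $\rho$.
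\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:alg} with Option~1.

Call $p\ne0$ \emph{generic} if no segment of $S$ is parallel to $p$.
By the Ewald--Larman--Rogers theorem, almost every $p$ is generic.
We claim that, for generic $p$,
\[
\mu(p):=\min_{u\in S\setminus\Ill(p)}\norms{Du-p}-D>0.
\]
The set $S\setminus\Ill(p)$ is compact and contains $-p/\norms p$.
Each of its points satisfies $\norms{u-tp}\ge1$ for all $t\ge0$.
If equality held at $t=1/D$, convexity would force it on all of $[0,1/D]$, contradicting genericity.
This proves the claim.

Consider a valid algorithm.
It makes at least one query, since it must distinguish constant mappings.
We answer its $j$-th query $x_j$ as follows.
\begin{enumerate}
\item Choose $c_j\in B(c_{j-1},e_{j-1}/2)$ such that $p_j:=x_j-c_j$ is generic.
\item Choose $e_j\in(0,e_{j-1}/2]$ such that $2a_j\le\mu(p_j)$.
\item Set $h_j(x):=\norms{x-x_j}$ and answer $C_j(x_j)$.
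\end{enumerate}
We continue until the algorithm stops or has made $I(X)-1$ queries.
Let $m$ be the number of queries answered.
Since $h_j(x_j)=0$, Lemma~\ref{le:path}(ii) shows that all answers are values of the $\rho$-contraction $C$.

As $m<I(X)$, some $u\in S$ is illuminated by none of $p_1,\dots,p_m$.
Given $j$, take $i$ as in \eqref{eq:level} for $x=x_j$.
Then $\norms{x_j-x_i}\le a_i$, and so
\[
\norms{x_j-c_i-Du}\ge\norms{p_i-Du}-a_i\ge D+\mu(p_i)-a_i\ge D+a_i.
\]
By Lemma~\ref{le:plant}, all answers are also values of the contraction $T_u$.

By \eqref{eq:two}, a valid algorithm cannot stop after these answers.
Hence $m=I(X)-1$, and the algorithm makes at least $I(X)$ queries on $C$, while $N_\rho=1$.
\end{proof}

\subsection{Randomized algorithms}
The preceding adversary reacts to the queries.
Against a randomized algorithm, the instance must be drawn in advance, so we choose the functions $h_j$ differently.

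\begin{theorem}\label{th:rand}
Let $X$ be $\R^n$ with any norm, where $n\ge2$, and let $\delta\in(0,\frac12)$.
Given $w>I^*(X)$, let $\gamma$ be as in Lemma~\ref{le:geometry}(ii) and $L$ as in \eqref{eq:L}.
For every $\rho\in(0,1)$,
\[
\tfrac12(1-2\delta)^2I^*(X)-1\le\Price_\delta(X,\rho)\le(3L-2)\big\lceil w\log(2L^2/\delta)\big\rceil+3L+1.
\]
In particular, $\Price_\delta(X,\rho)\le I^*(X)\log(2/\delta)+6$ for all $\rho$ below a threshold depending on $X$ and $\delta$.
\end{theorem}

\begin{proof}
The general upper bound follows from Theorem~\ref{th:alg} with Option~2, since $\ell\le L-1$.
For the last statement, take $w:=I^*(X)+1/\log(2/\delta)$ and $\rho\le\gamma/4$.

For the lower bound, let $\alpha:=1/I^*(X)$ and $m:=\lceil I^*(X)\rceil$.
Fix $\eta\in(0,\frac12)$, and take $\nu$ from Lemma~\ref{le:geometry}(iii).

\emph{Step 1: Exceptional offsets.}
For $r\ge0$, define
\[
f_r(p):=\nu\{u:\norms{p-Du}\le D+r\},\qquad Z_r:=\{p:f_r(p)\ge\alpha+\eta\}.
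\]
The function $f_r$ is upper semicontinuous with bounded support, so $Z_r$ is compact.
It contains $0$.
The sets $Z_r$ decrease to $Z_0$ as $r\downarrow0$, and every point within distance $r'$ of $Z_r$ lies in $Z_{r+r'}$.

If $\norms{p-Du}<D$, then $u\in\Ill(p)$, and this set has measure at most $\alpha$.
Hence every $p\in Z_0$ satisfies $\nu\{u:\norms{p-Du}=D\}\ge\eta$.
Spheres are Lebesgue null, so Fubini's theorem shows that $Z_0$ is null.
Thus $\mathrm{vol}(Z_r)\to0$ as $r\downarrow0$.

\emph{Step 2: The random instance.}
Choose deterministic radii $e_j\in(0,e_{j-1}/2]$ successively so that
\[
\mathrm{vol}(Z_{3a_j})\le\eta\,\mathrm{vol}\big(B(0,e_{j-1}/2)\big).
\]
Let the increments $c_j-c_{j-1}$ be independent and uniform in $B(0,e_{j-1}/2)$, and set
\[
h_j(x):=\big(2a_j-\mathrm{dist}(x-c_j,Z_{a_j})\big)_+.
\]
Then
\begin{equation}\label{eq:hZ}
h_j(x)>0\ \Rightarrow\ x-c_j\in Z_{3a_j},
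\qquad
h_j(x)\le a_j\ \Rightarrow\ x-c_j\notin Z_{a_j}.
\end{equation}
Define $C$ by \eqref{eq:C}, and draw $u\sim\nu$ independently.

\emph{Step 3: Indistinguishability.}
Fix a $\delta$-valid algorithm and an integer $k\le m$.
Simulate its first $k$ queries by answering $x_j$ with $C_j(x_j)$.
In this simulation, $x_j$ depends only on the random seed and on $c_1,\dots,c_{j-1}$.
By \eqref{eq:hZ}, we get $\Prob(h_j(x_j)>0)\le\eta$.
With probability at least $1-k\eta$, we therefore have $h_j(x_j)=0$ for all simulated queries.
On this event, Lemma~\ref{le:path}(ii) shows that the simulation coincides with the run on $C$.

Condition on the seed and on $c_1,\dots,c_m$, and suppose that this event occurs.
For each query $x_j$, take $i$ as in \eqref{eq:level}.
By \eqref{eq:hZ}, we have $x_j-c_i\notin Z_{a_i}$.
Hence \eqref{eq:outside} fails with probability at most $\alpha+\eta$ over $u$.
By Lemma~\ref{le:plant}, the runs on $C$ and $T_u$ agree through the first $k$ queries, except with total probability $k(\alpha+2\eta)$.

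\emph{Step 4: Conclusion.}
If the two runs agree and stop, then one of them is wrong by \eqref{eq:two}.
This has probability at most $2\delta$.
The number $Q$ of queries on $C$ thus satisfies $\Prob(Q\le k)\le2\delta+k(\alpha+2\eta)$ for all $k\le m$.
Consequently,
\[
\Exp Q\ge\sum_{k=0}^m\big(1-2\delta-k(\alpha+2\eta)\big)_+\ge\frac{(1-2\delta)^2}{2(\alpha+2\eta)}.
\]
This is an average over $\rho$-contractions with $N_\rho=1$.
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\section{Randomized Stopping in Hilbert Spaces}\label{sec:hilbert}
The Euclidean ball has $I^*=2$, so Theorem~\ref{th:rand} gives no dimension dependence in the setting of \cite{TranDinh2026}.
For fixed $\rho$, a second mechanism appears.
The mapping can bias all observed displacements toward a hidden direction, and logarithmically many evaluations are needed to detect the bias.

\begin{theorem}\label{th:hilbert}
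Fix $\rho\in(0,1)$ and $\delta\in(0,\frac12)$.
Every real Hilbert space $\Hil$ of dimension at least $n$ satisfies
\begin{equation}\label{eq:hil}
\Price_\delta(\Hil,\rho)\ge\big(1-2\delta-o(1)\big)\frac{\log n}{2\log(1/\rho)}\qquad(n\to\infty),
\end{equation}
where the $o(1)$ term does not depend on $\Hil$.
Moreover, $\Price_\delta(\ell_2^n,\rho)=\Theta(\log n)$.
If $\Hil$ is infinite-dimensional, then $\Price(\Hil,\rho)=\Price_\delta(\Hil,\rho)=\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $p:=\xi/(2n)$, where $\xi$ is uniform in $\{\pm1\}^n$.
For a unit vector $u$, we have $\Exp\iprods{u,\xi}^2=1$ and $\Exp\iprods{u,\xi}^4\le3$.
By symmetry and the Paley--Zygmund inequality, $\iprods{u,\xi}\ge\frac12$ with probability at least $\frac3{32}$.
In that case, $\norms{u-p}^2\le1-\frac1{4n}$.
Thus $p$ follows a $(\frac1{8n},\frac{32}3)$-probe distribution.

Take $M_0:=\lceil\log(32n)\rceil$.
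Then $L\le M_0\lceil1/\log(1/\rho)\rceil$, so $\ell$ and $q_\ell$ are bounded in terms of $\rho$ and $\delta$.
Theorem~\ref{th:alg} gives an overhead of $O(\log n)$.

The remaining claims follow from \eqref{eq:hil}, which we now prove.

\emph{Step 1: The random instance.}
Fix $\lambda\in(0,\rho)$ and $0<\beta<\beta'<\frac12$.
Put
\[
\zeta:=\frac{\rho-\lambda}4,\qquad
\theta:=\min\Big\{\zeta,\frac{1-\rho^2}{10}\Big\},\qquad
m:=\Big\lfloor\frac{\beta\log n}{\log(1/\lambda)}\Big\rfloor,\qquad
\tau:=n^{-\beta'}.
\]
Since $\lambda^{-m}\le n^\beta$, for large $n$ we have $1\le m<n$ and
\begin{equation}\label{eq:tau}
\tau(m+1)\lambda^{-m}\le\zeta.
\end{equation}

In \eqref{eq:C}, take $a_j:=e_{j-1}/(6n)$ and $h_j(x):=(3a_j-\norms{x-c_j})_+$.
Let the increments $c_j-c_{j-1}$ be independent and uniform on segments of length $e_{j-1}$ centered at $0$.
Independently, let $v_1,\dots,v_{m+1}$ be a uniformly random orthonormal system in a fixed $n$-dimensional subspace.
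Define
\[
H(p):=\zeta\norms p\,v_1+\lambda\sum_{l=1}^m\big(\iprods{v_l,p}-\tau\norms p\big)_+v_{l+1},
\qquad
T_0(x):=C(x)+H\big(x-C(x)\big).
\]
By \eqref{eq:tau}, the Lipschitz constant of $H$ is at most $\zeta+\lambda(1+\tau\sqrt m)\le\lambda+2\zeta$.
That of $T_0$ is then at most $\lambda+2\zeta+2\theta\le\rho$.
Moreover, $\norms{T_0(x^0)-x^0}\le2\norms{x^0-C(x^0)}\le2e_0$, so \eqref{eq:two} applies.

\emph{Step 2: A second contraction.}
Let $W$ be the set of all $x$ such that $h_j(x)=0$ for some $j$, and such that $p:=x-C(x)$ satisfies $\iprods{v_{m+1},p}\le\tau\norms p$.
Put
\[
\bar v:=\sum_{l=1}^{m+1}\lambda^{1-l}v_l,\qquad u:=\bar v/\norms{\bar v},\qquad z:=c+Du.
\]
For $x\in W$, the term with $l=m+1$ in the following sum is nonpositive.
Together with \eqref{eq:tau}, this gives
\begin{equation}\label{eq:bias}
\iprods{H(p),\bar v}\ge\zeta\norms p+\sum_{l=1}^{m+1}\lambda^{1-l}\big(\iprods{v_l,p}-\tau\norms p\big)\ge\iprods{p,\bar v}.
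\end{equation}

Take $i$ as in \eqref{eq:level}, and let $d:=C(x)-c$.
Then $\norms{x-c_i}\ge2a_i$ and $\norms{C(x)-c_i}\le2e_i\le a_i$.
Hence $\norms p\ge a_i\ge a_m$ and $\norms d\le\theta\norms p$.
We have $x-z=p+d-Du$ and $T_0(x)-z=H(p)+d-Du$.
Using \eqref{eq:bias} and $\norms{H(p)}\le\rho\norms p$, we obtain
\begin{align*}
\norms{x-z}^2-\norms{T_0(x)-z}^2
&=\norms p^2-\norms{H(p)}^2+2\iprods{p-H(p),d}+2D\iprods{H(p)-p,u}\\
&\ge(1-\rho^2-4\theta)\norms p^2\ \ge\ \tfrac12(1-\rho^2)\norms p^2.
\end{align*}
Also, $\norms{x-z}\le(2+D/a_m)\norms p$.
Hence there is $\rho'\in[\rho,1)$ with $\norms{T_0(x)-z}\le\rho'\norms{x-z}$ for all $x\in W$, and $z\notin W$.
By the Kirszbraun--Valentine theorem, some $\rho'$-contraction $T_1$ agrees with $T_0$ on $W$ and fixes $z$.

Now fix a $\delta$-valid algorithm.
For each realization of the instance, \eqref{eq:two} shows that
\begin{equation}\label{eq:2delta}
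\Prob\big(\text{the run on $T_0$ stops having queried only points of }W\big)\le2\delta.
\end{equation}

\emph{Step 3: The first $m$ queries lie in $W$.}
Let $H_j$ be defined like $H$, with the sum restricted to $l<j$.
It depends only on $v_1,\dots,v_j$.
Simulate the first $m$ queries by answering $x_j$ with $C_j(x_j)+H_j(p_j)$, where $p_j:=x_j-C_j(x_j)$.

In the simulation, $x_j$ is independent of $c_j-c_{j-1}$.
Hence $\Prob(h_j(x_j)>0)\le6a_j/e_{j-1}=1/n$.
Furthermore, $p_j$ is determined by the seed, the points $c_i$, and $v_1,\dots,v_{j-1}$.
Given these, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-m$.
By Chebyshev's inequality,
\[
\Prob\big(\iprods{v_l,p_j}>\tau\norms{p_j}\big)\le\frac1{\tau^2(n-m)}.
\]
The probability that any of these events occurs is at most $\frac mn+\frac{m(m+1)}{\tau^2(n-m)}=o(1)$.
If none occurs, then $C_j(x_j)=C(x_j)$, $H_j(p_j)=H(p_j)$ and $x_j\in W$ for every simulated query.
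The simulation then coincides with the run on $T_0$.

Combining this with \eqref{eq:2delta} gives $\Prob(Q\le m)\le2\delta+o(1)$ on $T_0$.
Hence $\Exp Q\ge(1-2\delta-o(1))m$.
Since $\lambda<\rho$ and $\beta<\frac12$ were arbitrary, \eqref{eq:hil} follows.
\end{proof}

\section{Applications to the Classical Norms}\label{sec:apps}

\subsection{Explicit bounds}

\begin{corollary}\label{co:norms}
For fixed $\rho\in(0,1)$ and $\delta\in(0,\frac12)$, the prices have the orders listed in the table of Section~\ref{sec:intro}.
Moreover, for $n\ge2$ and $\rho\le\frac18$,
\[
2^n-1\le\Price(\ell_\infty^n,\rho)\le2^n+4.
\]
\end{corollary}

\begin{proof}
In $\ell_\infty^n$, a vector $p$ illuminates a vertex $u\in\{\pm1\}^n$ only if $u_kp_k>0$ for all $k$.
No vector illuminates two vertices, so $I^*\ge2^n$.
The set $\{\pm\frac12\}^n$ is a $\frac12$-probe set with $2^n$ elements.

In $\ell_1^n$, a vector $p$ illuminates the $k$-th signed coordinate vector only if $\pm p_k>\sum_{l\ne k}|p_l|$, with the corresponding sign.
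Hence $I^*\ge2n$.
The signed coordinate vectors divided by $n$ form a $\frac1n$-probe set with $2n$ elements.

In $\ell_2^n$, we have $\Ill(p)=\{u:\iprods{u,p}>0\}$.
Any $n$ vectors lie in a closed half-space through the origin, so $I\ge n+1$.
Every unit vector has inner product at least $1/n$ with some vertex of a fixed regular simplex inscribed in $S$.
These vertices divided by $n$ therefore form a $\frac1{2n^2}$-probe set with $n+1$ elements.

The claims now follow from Theorems~\ref{th:alg}--\ref{th:hilbert}.
\end{proof}

\subsection{When a crude bound on the factor is available}
Suppose that the user knows a bound $\bar\rho\in(\rho,1)$, possibly very pessimistic.
Define $\Price(X,\rho;\bar\rho)$ like $\Price(X,\rho)$, but require correctness only on $\bar\rho$-contractions.
One can either use $\bar\rho$ in Banach's rule or ignore it and run Algorithm~\ref{alg:main}.
In the maximum norm, the better of these two choices has the optimal order.

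\begin{corollary}\label{co:crude}
For every $\rho\in(0,1)$, there are constants $K_1,K_2>0$ and $\rho_1\in(\rho,1)$ such that, for all $n\ge2$ and $\bar\rho\in(\rho_1,1)$,
\[
K_1\min\Big\{2^n,\log\frac1{1-\bar\rho}\Big\}\le\Price(\ell_\infty^n,\rho;\bar\rho)\le K_2\min\Big\{2^n,\log\frac1{1-\bar\rho}\Big\}.
\]
\end{corollary}

\begin{proof}
Banach's rule with $\bar\rho$ stops once $s_k\le(1-\bar\rho)\epsilon$, if not earlier.
Since $s_{N_\rho+j}\le\rho^{j-1}\epsilon$, its overhead is at most $1+\lceil\log(1-\bar\rho)/\log\rho\rceil$.
Together with Corollary~\ref{co:norms}, this gives the upper bound.

For the lower bound, we make the choices in the proof of Theorem~\ref{th:det} explicit, with $\theta=\min\{\rho,\frac1{10}\}$.
Take for $c_j$ a vertex of $B(c_{j-1},e_{j-1}/2)$ such that every coordinate of $p_j=x_j-c_j$ has modulus at least $e_{j-1}/2$.
If $p_j$ does not illuminate $u$, then some coordinate $k$ has $|u_k|=1$ and $u_k(p_j)_k<0$.
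Hence $\mu(p_j)\ge e_{j-1}/2$, and we may take $e_j:=\theta e_{j-1}/4$.

After $m$ queries, we have $e_m\le b\le\epsilon$, and so
\[
1-\frac D{D+b}\ge\frac{e_m}{6\epsilon}=\frac{1-\rho}{12}\Big(\frac\theta4\Big)^m.
\]
For $\bar\rho\ge\frac34$, the mapping $T_u$ is thus a $\bar\rho$-contraction whenever $(4/\theta)^m\le\frac{1-\rho}{12(1-\bar\rho)}$.
A correct algorithm cannot stop after $m$ queries if this inequality holds and $m<2^n$.
Therefore,
\[
\Price(\ell_\infty^n,\rho;\bar\rho)\ge\min\Big\{2^n-1,\ \Big\lfloor\log\frac{1-\rho}{12(1-\bar\rho)}\Big/\log\frac4\theta\Big\rfloor\Big\},
\]
which proves the claim for $\bar\rho$ sufficiently close to one.
\end{proof}

For a general norm and $\rho$ above the stated thresholds, the bounds of Theorems~\ref{th:det} and~\ref{th:rand} differ by a factor that depends on $L$.
We have not determined the exact dependence on $\rho$ in that range.
Theorem~\ref{th:hilbert} shows that, for randomized algorithms, a factor depending on both $\rho$ and the space is unavoidable.

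\end{document}
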